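\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Optimal size of augmented datasets for variance estimation in pseudo-expected estimating equations with missing categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a categorical variable is incomplete, ordinary software can compute the pseudo-expected estimating equations (PEEE) estimator from a weighted dataset with $O(n)$ rows, and one such dataset serves every analysis model. The closed-form variance estimator of Bakoyannis et al.\ (2022), in contrast, requires additional programming. We determine how large a dataset with positive weights, cluster labels and stratum labels must be for the standard survey sandwich formula to return both quantities for all analyses simultaneously, allowing one published multiplier of the standard errors. The model for the incomplete variable is fixed, may be misspecified, and has bounded, nondegenerate scores. Some fully observed variable is continuous. We construct an exact dataset with $O(n\log^* n)$ rows, where $\log^*$ is the iterated logarithm. An exact table of replicate weights needs order $n^2$ entries. When the directions of the scores are diffuse, we prove that $n\log^* n$ is optimal, and that the optimal order for an error of $\eps\le1/3$ complete-data standard errors is $n\log^*\min(n,1/\eps)$. If every stratum must have two clusters, the optimal order for exactness is $n\log n$. Without strata it is at least $n^{3/2}$, and the optimal order for $n^{-1/4}\le\eps\le1/3$ is $n/\eps^2$.
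\end{abstract}

\noindent{\it Keywords:} Case weights; Fractional imputation; Iterated logarithm; Lower bound; Sandwich estimator.

\section{Introduction}

Large incomplete datasets are often prepared once and then analyzed by many investigators, who use different models and rely on standard software. Multiple imputation was designed for this division of labor \citep{Rubin87}. However, Rubin's variance estimator can be biased when the imputation and analysis models are uncongenial or misspecified \citep{Meng94,Robins00}.

Several remedies are available. The linearization estimator of \citet{Robins00} remains consistent in these situations, but it combines quantities from both models and needs dedicated software. A recent implementation covers linear and logistic regression analyses \citep{Yu26}. Over-imputation \citep{Yang16} spares the analyst the imputation model but needs a new combining rule. Imputation within bootstrap samples \citep{Bartlett20} needs many fits and adds Monte Carlo error. Fractionally imputed survey files are accompanied by replicate weights \citep{KimFuller04,Kim11}. Replicate weights can reproduce a linearization variance exactly \citep{Fay84,KimWu13}, but in our setting this takes at least $n-1$ replicates for $n$ subjects, and hence a table with order $n^2$ entries. \citet{KimWu13} develop approximations with fewer replicates.

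The pseudo-expected estimating equations (PEEE) approach \citep{Wang08} replaces the estimating function of an incomplete subject by its fitted conditional expectation. \citet{Bakoyannis22} derived a closed-form variance estimator for it that allows for uncongeniality and misspecification. They also described how to obtain the point estimate with off-the-shelf software, using an augmented dataset as in the method of weights of \citet{Ibrahim90}. With $m$ incomplete subjects and a $K$-level incomplete variable, this dataset has $n+m(K-1)$ rows, and they emphasize its small size as a computational advantage.

Our question arises from the two computational appendices of that paper. The point estimate needs only a table of identifiers, values and weights, and the table does not depend on the analysis. The variance needs several pages of code written for one pair of models. Can the variance be placed in the table as well, and how many rows does that take? Standard survey software accepts stratum and cluster labels in addition to positive weights, and reports a sandwich variance after a single fit \citep{Binder83,Lumley04}. The person preparing the data is free to repeat records and to choose these labels artificially.

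In this paper we answer the question for one categorical incomplete variable, under the regularity conditions in Appendix A. We allow the reported standard errors to be multiplied by one published constant. We construct a dataset with $O(n\log^*n)$ rows that reproduces the PEEE estimate and its closed-form variance exactly, for every analysis. When the scores of the model for the incomplete variable have diffuse directions, we prove a matching lower bound. In that case no dataset of linear size has an error that vanishes uniformly over analyses. We also show that larger datasets are needed when the software accepts only two clusters per stratum, or no strata.

\section{Methods}

\subsection{Notation and Data}

Subject $i=1,\ldots,n$ has fully observed variables $X_i^o$, auxiliary variables $A_i$, and a variable $X_i^m\in\{x_1,\ldots,x_K\}$ that is observed when $R_i=1$. Put $W_i=(X_i^o,A_i)$, $r=\sum_iR_i$ and $m=n-r$. A working model gives level $x_k$ the probability $\pi_k(W;\gamma)$, $\gamma\in\R^p$, with score $s(x_k,W;\gamma)=\partial_\gamma\log\pi_k(W;\gamma)$. Let $\hat\gamma_n$ be the complete-case maximum likelihood estimator and $\hat I_n$ the estimated information matrix. The estimated scores and influence values are
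\[
\xi_i=R_i\,s(X_i^m,W_i;\hat\gamma_n),\qquad \hat\omega_i=\hat I_n^{-1}\xi_i .
\]

A complete subject owns one \emph{record} $z=(X_i^o,X_i^m)$, for which we set $w_z=1$ and $s_z=0$. An incomplete subject owns the $K$ records $z=(X_i^o,x_k)$, with $w_z=\pi_k(W_i;\hat\gamma_n)$ and $s_z=s(x_k,W_i;\hat\gamma_n)$. We write $z\in i$ when $i$ owns $z$, so that $\sum_{z\in i}w_z=1$ and $\sum_{z\in i}w_zs_z=0$. The set $\cZ$ of records has $N_0=n+m(K-1)$ elements.

\subsection{PEEE Estimator and Its Closed-Form Variance}

An \emph{analysis} is an estimating function $\psi_\theta(x^o,x^m)$ that is differentiable in $\theta$. The PEEE estimator $\hat\theta_n$ solves $\sum_zw_z\psi_\theta(z)=0$. For $f\in\R^{\cZ}$ define
\[
(Tf)_i=\sum_{z\in i}w_zf(z),\qquad Gf=\frac1n\sum_zw_zf(z)s_z,\qquad \|f\|_w^2=\sum_zw_zf(z)^2,
\]
and
\begin{equation}\label{Q}
Q(f)=\sum_{i=1}^n\{(Tf)_i+\hat\omega_i^\top Gf\}^2 .
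\end{equation}
Suppose that $\mathcal J=\sum_zw_z\partial_\theta\psi_{\hat\theta_n}(z)$ is nonsingular. For a contrast $l^\top\theta$, let $f=l^\top\mathcal J^{-1}\psi_{\hat\theta_n}$, which satisfies $w^\top f=0$. The closed-form standard error of \citet[Theorem 2]{Bakoyannis22} is then $\mathrm{se}_{\rm PEEE}=Q(f)^{1/2}$. (We transpose the last factor of their sandwich when $\mathcal J$ is not symmetric.) The quantity $\mathrm{se}_{\rm com}=\|f\|_w$ is the plug-in estimate of the standard error with no missing data. We use it as the unit of error.

\subsection{Datasets for Off-the-Shelf Software}

A \emph{file} is a list of rows. Each row contains a value of $(X^o,X^m)$, a positive weight and a cluster label. Clusters are grouped into strata, and stratum $h$ has $n_h\ge2$ clusters. Let $a_{cz}\ge0$ be the total weight of value $z$ in cluster $c$, and let $\bar a_h$ be the average of the vectors $a_c$ in stratum $h$. The software solves $\sum_{c,z}a_{cz}\psi_\theta(z)=0$. It computes a standard error $\mathrm{se}_{\rm file}$ from the sandwich whose middle term is the quadratic form
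\begin{equation}\label{M}
M(f)=\sum_h\frac{n_h}{n_h-1}\sum_{c\in h}(a_c^\top f-\bar a_h^\top f)^2 .
\end{equation}
With one stratum this is the usual cluster-robust sandwich.

We call a file \emph{$\eps$-accurate} if there is a single $\lambda>0$ with the following property. For every analysis, the software's equation has the same roots as the PEEE equation, and
\[
|\lambda\,\mathrm{se}_{\rm file}-\mathrm{se}_{\rm PEEE}|\le\eps\,\mathrm{se}_{\rm com}
\]
for every contrast, at every root with nonsingular $\mathcal J$. A file is \emph{exact} if this holds with $\eps=0$. It then reproduces the whole covariance matrix. The multiplier $\lambda$ is published with the file, as in Fay's method of replication \citep{Judkins90}.

Multiplying all weights by a constant does not change the software's output. After such a rescaling, $\eps$-accuracy is equivalent to
\begin{equation}\label{acc}
\sum_ca_c=\lambda w,\qquad |M(f)^{1/2}-Q(f)^{1/2}|\le\eps\|f\|_w\quad\text{whenever }w^\top f=0 .
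\end{equation}
Indeed, under \eqref{acc} the software's Jacobian is $\lambda\mathcal J$, so $\lambda\,\mathrm{se}_{\rm file}=M(f)^{1/2}$. Conversely, apply the definition to the analyses $\psi_\theta=g-\theta$ with arbitrary $g$. Equality of the estimates forces the file to use only records in $\cZ$, with total weights proportional to $w$. The bound on the standard errors then gives the second part of \eqref{acc}.

Let $N(\eps)$ be the smallest number of rows in an $\eps$-accurate file. Define $N_{\rm pair}(\eps)$ in the same way for files with two clusters in every stratum, and $N_{\rm cl}(\eps)$ for files with one stratum. All three are at least $N_0\ge n$.

\section{Optimal Dataset Sizes}

Logarithms are natural, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value of at most one. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the distribution of the data and the working model, including $p$ and $K$. We write $a\asymp b$ if also $b\lesssim a$. Put $\kappa=\min(n,1/\eps)$, with $1/0=\infty$. \emph{Each theorem holds with probability tending to one, simultaneously for all $0\le\eps\le1/3$.}

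\begin{theorem}
Under conditions C1--C3 of Appendix A, $N(\eps)\lesssim n\log^*\kappa$. In particular, there is an exact file with $O(n\log^*n)$ rows.
\end{theorem}

Appendix A.1 gives the construction. Because a stratum subtracts the mean of its cluster totals, it handles at linear cost any set of subjects who share one value of $\hat\omega_i$. With a continuous covariate, no two complete subjects share a value. We therefore mix each subject with small positive amounts of a few others, so that many mixtures have exactly the same influence value. One round costs $O(n)$ rows and reduces $k$ values to a power of $\log k$.

An exact file inherits all the statistical properties of the closed-form estimator, including its consistency under uncongeniality and misspecification whenever that holds. For comparison, $Q(f)=\|Tf\|^2$ when $f$ is constant within subjects, so $Q$ has rank at least $n-1$ on $\{w^\top f=0\}$. Each replicate contributes one square to the replication variance of a mean. An exact replicate table therefore has at least $(n-1)N_0$ entries.

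\begin{theorem}
Under conditions C1--C4 of Appendix A, $N(\eps)\gtrsim n\log^*\kappa$. Hence
\[
N(\eps)\asymp n\log^*\min(n,1/\eps),
\]
and $N(\eps_n)/n\to\infty$ in probability for every sequence $\eps_n\to0$.
\end{theorem}

Theorem 2 is proved in Appendix A.2. The additional condition C4 says that the directions of the scores are diffuse. The proof uses positivity of the weights to show that a small accurate file must contain strata of many widely separated sizes, with order $n$ rows spent on each range of sizes.

For exact files, the requirement over all analyses follows from a simple special case. The indicators $I(X^o\le t,X^m=x_k)$ span all functions on any finite set of values. A file is therefore exact as soon as it reproduces the estimates and covariances of these cumulative proportions.

\begin{theorem}
Under conditions C1--C3 of Appendix A,
\[
n\log\kappa\lesssim N_{\rm pair}(\eps)\le N_{\rm pair}(0)\le 2N_0\{p\lceil\log_2n\rceil+p+1\}.
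\]
In particular, $N_{\rm pair}(0)\asymp n\log n$.
\end{theorem}

\begin{theorem}
Under conditions C1--C3 of Appendix A,
\[
n\min(\eps^{-2},n^{1/2})\lesssim N_{\rm cl}(\eps)\lesssim n\min(\eps^{-2},n).
\]
In particular, $N_{\rm cl}(\eps)\asymp n/\eps^2$ for $\eps\ge n^{-1/4}$. If in addition the $\hat\omega_i$ take a bounded number of values, then $N_{\rm cl}(0)\asymp n^{3/2}$ and $N(0)\asymp n$.
\end{theorem}

These theorems are proved in Appendices A.3 and A.4. Together with Theorem 1, they show that a column of stratum labels reduces the size of an exact file from at least order $n^{3/2}$ to almost linear.

\section{Examples}

Consider the multinomial logit working model used by \citet{Bakoyannis22}. Suppose that it has an intercept and bounded covariates, and that one covariate $W_1$, a component of $X^o$, has a bounded density. The scores are then bounded and locally Lipschitz in $\gamma$, and the rest of C1--C3 amounts to the usual nondegeneracy assumptions. To verify C4, note that two coordinates of the limiting score $s^*$ are $\zeta$ and $\zeta W_1$, where $\zeta=I(X^m=x_1)-\pi_1(W;\gamma^*)$ and $x_1$ is a nonreference level. Here $|\zeta|$ is bounded away from zero, so $|s^*|\asymp1$. For a unit vector $e$,
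\[
|s^*|-e^\top s^*=\tfrac12|s^*|\,\bigl|s^*/|s^*|-e\bigr|^2 .
\]
If this is at most $t$, the ratio $W_1$ of the two coordinates lies in a fixed interval of length $O(t^{1/2})$. Thus C4 holds with $\alpha=1/2$, and $N(0)\asymp n\log^*n$.

If instead the working model uses only covariates with finitely many values, the last statement of Theorem 4 applies. Hence C4 cannot be omitted from Theorem 2.

The upper bound in Theorem 3 is algebraic and holds for every sample with positive fitted probabilities. The traumatic brain injury analysis of \citet{Bakoyannis22} has $n=88{,}168$, $N_0=133{,}056$ and $p=12$. For these dimensions the bound is below $5.8\times10^7$ rows, whereas an exact replicate table has more than $1.1\times10^{10}$ weights.

\section{Discussion}

The augmented dataset of \citet{Bakoyannis22} can be extended so that it also delivers their variance estimator. Under C1--C4, the necessary and sufficient increase in size is a factor of order $\log^*n$.

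The closest mathematical precedent known to us is the theorem of \citet{Cheon00} that an $n\times n$ orthogonal matrix with a row free of zeros has at least order $n\log n$ nonzero entries, as attained by Haar-type matrices. The upper bound in Theorem 3 adapts the wavelet construction of \citet{Alpert93}. Our lower bound allows redundant and approximate representations, and Theorem 1 shows that large strata avoid the $n\log n$ barrier. Counting over widely separated scales is familiar from bounded-depth circuit complexity \citep{Pudlak94}. The general upper bound in Theorem 4 samples a low-rank matrix along an expander, as in \citet{Bhojanapalli14}, and its order parallels that of spectral sparsification \citep{Batson12}.

The results have limitations. The constant in Theorem 1 is large, so that theorem identifies an order of growth and does not give a practical recipe. For an analyst who can program it, direct evaluation of \eqref{Q} remains cheaper than any of our files. The lower bounds concern formula \eqref{M} and accuracy for all analyses simultaneously, including analyses chosen after seeing the data. They do not apply to a short prespecified list of analyses.

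Three questions remain open. Without strata, the exact order is known in general only to lie between $n^{3/2}$ and $n^2$. With two clusters per stratum, our bounds match only when $\log\kappa\asymp\log n$. Finally, we have not treated continuous incomplete variables or unbounded scores.

\section*{Appendix A: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

We write $|\cdot|$ for the Euclidean norm on $\R^p$ and for the cardinality of a set. The symbol $\|\cdot\|$ denotes the Euclidean norm of an array and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Quadratic forms are identified with symmetric matrices. On $\R^p$-valued arrays, matrices act coordinatewise, and quadratic forms and inner products are summed over the coordinates. Letters introduced inside a proof are local to it.

We use the following conditions, in which $s^*=s(X^m,W;\gamma^*)$.
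\begin{itemize}
\item[C1.] The subjects are i.i.d., $0<P(R=1)<1$, and the distribution of $X^o$ has no atoms.
\item[C2.] On a neighborhood of a point $\gamma^*$, the $\pi_k$ are positive and the scores are bounded and Lipschitz in $\gamma$, uniformly in $W$. Moreover, $\hat\gamma_n-\gamma^*=O_p(n^{-1/2})$, $\sum_i\xi_i=0$ with probability tending to one, and the symmetric matrix $\hat I_n$ converges in probability to a nonsingular matrix $I_*$.
\item[C3.] The matrices $E(Rs^*s^{*\top})$ and
\[
\Lambda=E\Big\{(1-R)\sum_k\pi_k(W;\gamma^*)s(x_k,W;\gamma^*)s(x_k,W;\gamma^*)^\top\Big\}
\]
are nonsingular.
\item[C4.] There are $C,\alpha>0$ such that $P(R=1,\ |s^*|-e^\top s^*\le t)\le Ct^\alpha$ for all unit vectors $e$ and all $t>0$.
\end{itemize}
Neither correct specification nor missingness at random is needed, since our task is to reproduce a given statistic. Probability enters only through the next lemma. All later arguments are deterministic on its event.

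\begin{lemma}\label{facts}
Under C1--C3, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] The records are distinct, $r\gtrsim n$, $\|\xi\|^2\gtrsim n$, and $|\xi_i|,|\hat\omega_i|,|s_z|\lesssim1$. Also $|Gf|\lesssim n^{-1/2}\|f\|_w$ and $Q(f)\lesssim\|f\|_w^2\le\|f\|^2$.
\item[(b)] There is $g_0:\cZ\to\R^p$ with $|g_0(z)|\lesssim1$, $Tg_0=\xi$, $w^\top g_0=0$ and $Q(g_0)=0$.
\item[(c)] There are fixed $\varrho,\vartheta\in(0,1)$ and fixed points $q_1,\ldots,q_J$, whose convex hull contains the ball of radius $2\varrho$ about $0$, such that at least $\vartheta n$ of the $\hat\omega_i$ lie within $\varrho/4$ of each $q_t$.
\item[(d)] If C4 also holds, then $|\{i:R_i=1,\ |\xi_i|-e^\top\xi_i\le t\}|\lesssim nt^\alpha$ for all unit vectors $e$ and all $t\ge1/\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
By C2, $\max_i|\xi_i-R_is_i^*|=O_p(n^{-1/2})$. Part (a) follows from the law of large numbers and the Cauchy--Schwarz inequality.

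For (b), $\hat\Lambda=n^{-1}\sum_zw_zs_zs_z^\top$ converges in probability to $\Lambda$. Set $g_0(z)=\xi_i$ on the record of a complete subject $i$, and $g_0(z)=-\hat I_n\hat\Lambda^{-1}s_z$ otherwise. Then $Tg_0=\xi$ and $w^\top g_0=\sum_i\xi_i=0$. For $f=e^\top g_0$ we have $Gf=-\hat I_ne$, so every term in \eqref{Q} vanishes.

For (c), the bounded vector $I_*^{-1}Rs^*$ has mean zero by C2 and nonsingular covariance by C3. The origin is therefore interior to the convex hull of its support, and hence to the hull of finitely many support points $q_t$. Every neighborhood of a support point has positive probability, so the law of large numbers applies.

For (d), the events in C4 are half-spaces in $(|s^*|,s^*)$ intersected with $\{R=1\}$. They form a Vapnik--Chervonenkis class, so their empirical probabilities have uniform error $O_p(n^{-1/2})$. This error and the error in $\xi_i$ are negligible for $t\ge1/\log n$.
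\end{proof}

We will also use that $\|T\|\le1$ and that $Q-T^\top T$ has rank at most $2p$. By \eqref{acc} and Lemma \ref{facts}(a), an $\eps$-accurate file satisfies
\begin{equation}\label{quad}
|M(f)-Q(f)|\lesssim\eps\|f\|^2\qquad\text{whenever }w^\top f=0 .
\end{equation}

\subsection{Proof of Theorem 1}

Say that a quadratic form in $f$ \emph{costs} at most $N$ if it equals \eqref{M} for a collection of strata with at most $N$ rows, all from $\cZ$. Costs are subadditive and are unchanged by positive scalar factors. For any $x\in\R^{\cZ}$, the square $(x^\top f)^2$ costs at most $2|\supp x|$: use one stratum with the two clusters $a_{\pm,z}=|x_z|\pm x_z/2$. The first condition in \eqref{acc} can always be imposed at the end with $2N_0$ further rows. To do so, add a stratum with two identical clusters $(\lambda w-\sum_ca_c)/2$, for $\lambda$ large. This does not change $M$.

A \emph{residual} is a linear function $e=y^\top f-v^\top b$ of $(f,b)\in\R^{\cZ}\times\R^p$. Its \emph{location} is $v$, its support is $\supp y$, and its \emph{length} is $|\supp y|$. It is \emph{positive} if $y\ge0$ and $y\ne0$, and \emph{free} if $v=0$. The cost of a quadratic form in $(f,b)$ means its cost after substituting $b=-Gf$. Thus the square of any residual costs at most $2N_0$, and the square of a free residual costs at most twice its length. We must bound the cost of
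\[
F(f,b)=\sum_i\{(Tf)_i-\hat\omega_i^\top b\}^2,
\]
a sum of squares of $n$ positive residuals of total length $N_0$.

If positive residuals $e_1,\ldots,e_t$ share a location and have mean $\bar e$, then
\begin{equation}\label{anova}
\sum_ce_c^2=\sum_c(e_c-\bar e)^2+t\bar e^2 .
\end{equation}
The first term on the right does not involve $b$. It is zero or is realized by one stratum, so it costs at most the total length of the $e_c$.

\begin{lemma}\label{tree}
The sum of squares of $k$ residuals of total length $\ell$ costs at most $2p\ell\lceil\log_2k\rceil+2pN_0$, using only strata with two clusters.
\end{lemma}

\begin{proof}
An orthogonal transformation of a list of residuals preserves its sum of squares. It can be chosen to make all but the first $p$ residuals free, because the matrix of locations has rank at most $p$. Place the residuals at the leaves of a binary tree of depth $\lceil\log_2k\rceil$. Each internal node transforms the at most $2p$ residuals it receives, passes at most $p$ to its parent, and keeps at most $p$ free ones. These are supported in the union of the supports of the leaves below the node. The residuals kept at one depth thus cost at most $2p\ell$. Those passed on by the root cost at most $2pN_0$.
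\end{proof}

The next lemma moves a residual to prescribed locations while preserving positivity. Let $\sigma$ range over the $2p$ signed coordinate vectors of $\R^p$, and let $\ave$ denote the average over $\sigma$.

\begin{lemma}\label{anchor}
Let $0<\tau\le1/(p+3)$, $C_0=(2p+6)^2/\varrho^2$ and $\mu\ge C_0\tau$. Let $e_0$ and the entries of $\mathbf e=(e_1,\ldots,e_J)^\top$ be positive residuals. Suppose that the convex hull of the locations of $e_1,\ldots,e_J$ contains the ball of radius $\varrho$ about $0$. Suppose also that the location $v$ of $e_0$ and a point $\bar v$ satisfy $|v|,|\bar v|\le2$ and $|v-\bar v|\le\tau^2$. Then
\[
e_0^2+\mu\|\mathbf e\|^2=\ave\tilde e_\sigma^{\,2}+x^2+\mathcal R(\mathbf e),
\]
where $\tilde e_\sigma$ is positive with location $u_\sigma=(1+\tau)\bar v+\tau\sigma$, $x$ is free, and $\mathcal R$ is a positive semidefinite form on $\R^J$. The residuals $\tilde e_\sigma$ and $x$ are linear combinations of $e_0,\ldots,e_J$, and $|u_\sigma-v|\le4\tau$.
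\end{lemma}

\begin{proof}
Put $\alpha_\sigma=(1+\tau)^{-1}+p\,\sigma^\top(v-\bar v)/\tau$. Then $|\alpha_\sigma-1|\le(p+1)\tau<1$. Since $\ave\sigma=0$ and $\ave\sigma\sigma^\top=I/p$,
\[
\ave\alpha_\sigma u_\sigma=v,\qquad \ave\alpha_\sigma^2\le(1+\tau)^{-2}+p\tau^2\le1-\tau .
\]
Also $|u_\sigma-v|\le\tau^2+3\tau\le4\tau$, so $|u_\sigma-\alpha_\sigma v|\le(2p+6)\tau$. Hence $u_\sigma-\alpha_\sigma v$ is a combination of the locations of $e_1,\ldots,e_J$ with nonnegative coefficients $\beta_\sigma\in\R^J$ whose sum is at most $(2p+6)\tau/\varrho$. The residual $\tilde e_\sigma=\alpha_\sigma e_0+\beta_\sigma^\top\mathbf e$ is positive and has location $u_\sigma$.

Regard $e_0,\ldots,e_J$ as independent real variables. By the Cauchy--Schwarz inequality,
\[
\ave\tilde e_\sigma^{\,2}\le\ave(\alpha_\sigma^2+\|\beta_\sigma\|^2/\mu)\,(e_0^2+\mu\|\mathbf e\|^2)\le e_0^2+\mu\|\mathbf e\|^2 .
\]
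The difference between the two ends is positive semidefinite, and its coefficient of $e_0^2$ is $d=1-\ave\alpha_\sigma^2>0$. Completing the square in $e_0$ writes it as $x^2+\mathcal R(\mathbf e)$, with $\mathcal R$ positive semidefinite and
\[
x=d^{-1/2}(e_0-\ave\alpha_\sigma\tilde e_\sigma).
\]
The location of $x$ is $d^{-1/2}(v-\ave\alpha_\sigma u_\sigma)=0$.
\end{proof}

\paragraph{The recursion.}
Divide the $\hat\omega_i$, the $q_t$ and $\varrho$ by a constant, and multiply $G$ by it, so that $|\hat\omega_i|\le1$. At stage $j$ we have a real number $k_j$ and a collection of \emph{bundles}, each a list of $2p$ positive residuals. Let $F_j$ be $n/(2pk_j)$ times the sum of squares of all these residuals. We stop when $k_j\le k_*$, where $k_*$ is a large constant. Otherwise we put $\tau_j=1/\log k_j$. With $\tau_{-1}=0$ and $\delta_j=C_1\sum_{0\le i<j}\tau_i$, we maintain three properties.
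\begin{itemize}
\item[(i)] There are at most $k_j$ bundles. The supports within a bundle have a union of at most $K\exp(\delta_j)\,n/k_j$ records.
\item[(ii)] All locations have norm at most $1+\delta_j$. Locations in the same bundle differ by at most $2\tau_{j-1}$.
\item[(iii)] For each $t\le J$, at least $(\vartheta/2-\delta_j)k_j$ bundles have all their locations within $\varrho/2+\delta_j$ of $q_t$.
\end{itemize}
We will construct the next stage so that $F_j-F_{j+1}$ costs $O(n)$ and
\begin{equation}\label{shrink}
k_{j+1}\le2(\log k_j)^{2p+1}.
\end{equation}
The implicit constants in this construction do not depend on $C_1$ or $k_*$. We choose $C_1$ first and $k_*$ afterwards. For large $k_*$, \eqref{shrink} gives $2\tau_{j-1}\le\tau_j^2/2$ at every stage that is executed. The $\tau_j$ therefore sum to at most $2/\log k_*$, and we may assume $\delta_j\le\min(\varrho/2,\vartheta/4)$ throughout.

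Write $k=k_j$ and $\tau=\tau_j$, and let $L=\lfloor1/(C_0\tau)\rfloor$. A \emph{team} consists of $J$ bundles, the $t$th of which is near $q_t$ as in (iii). Any choice of one location from each bundle of a team has a convex hull containing the ball of radius $\varrho$, since each $q_t$ is displaced by at most $\varrho$. Set aside $\lceil k/L\rceil$ disjoint teams. This uses $O(\tau k)$ bundles and is possible by (iii).

Partition the ball of radius $2$ into $O(\tau^{-2p})$ cells of diameter at most $\tau^2/2$, and choose a point $\bar v$ in each. Assign each remaining bundle to the cell of its first location. By (ii), all its locations are within $\tau^2$ of $\bar v$. Choose a multiple $B$ of $L$ between $k\tau^{2p+1}/2$ and $k\tau^{2p+1}$. In each cell, form as many \emph{batches} of $B$ bundles as possible. This leaves $O(B\tau^{-2p})=O(\tau k)$ bundles over.

Give each batch $B/L$ teams of its own, each serving $L$ of its bundles. For each bundle in a batch and each $l\le2p$, apply Lemma \ref{anchor} with $\mu=1/L$. Take $e_0$ to be the $l$th residual of the bundle, and $\mathbf e$ to be the $l$th residuals of the bundles in its team. A residual of an assigned team is used $L$ times, so its square is accounted for exactly. This decomposes $F_j$ into three kinds of terms.

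First, there are $O(k)$ squares of free residuals, each of length $O(n/k)$. They cost $O(n)$.

Second, for each assigned team and each $l$, the forms $\mathcal R$ add up to one positive semidefinite form in $J$ residuals. This is a sum of at most $J$ squares of residuals of length $O(n/k)$. Together with the leftover bundles and unused teams, we obtain $O(\tau k)$ residuals of total length $O(\tau n)$. By Lemma \ref{tree} they cost $O(\tau n\log k+n)=O(n)$.

Third, each batch and each $\sigma$ give $2pB$ positive residuals with the common location $u_\sigma$. Each has length $O(n/k)$, and its square has coefficient $n/(4p^2k)$. Apply \eqref{anova}. The resulting strata cost $O(n)$ in total, and what remains of the batch is
\[
\frac{n}{2p(k/B)}\sum_\sigma\bar e_\sigma^{\,2}.
\]
We take the $2p$ means $\bar e_\sigma$ as a new bundle and set $k_{j+1}=k/B$. This satisfies \eqref{shrink}.

A new bundle involves $B(1+J/L)=B\{1+O(\tau)\}$ old bundles, which gives (i). Its locations are within $2\tau$ of one another and within $4\tau$ of every location in its batch, which gives (ii). Of the bundles counted in (iii), all but $O(\tau k)$ are in batches. They therefore meet at least $\{\vartheta/2-\delta_j-O(\tau)\}k/B$ batches, which gives (iii). Thus all three properties persist when $C_1$ is large enough.

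By \eqref{shrink}, two consecutive stages give $k_{j+2}\le\log k_j$. There are consequently $O(\log^*k_0)$ stages. At the end at most $2pk_*$ residuals remain, and they cost $O(n)$. Hence $F_0$ costs $O\{n(1+\log^*k_0)\}$.

\paragraph{Initialization.}
For an exact file, take $k_0=n$ and let each subject form a bundle consisting of $2p$ copies of its residual. Then $F_0=F$, and (i)--(iii) hold by Lemma \ref{facts}(c).

For $\eps>0$, round the $\hat\omega_i$ toward zero to a grid, moving each by at most $\eps/C_2$. For a large constant $C_2$, the displacement is at most $\varrho/4$. By Lemma \ref{facts}(a) and the triangle inequality, $Q(f)^{1/2}$ then changes by at most $\eps\|f\|_w$. It suffices to represent the rounded form exactly.

Let $H\asymp\eps^{-p}$ be an integer that exceeds both $2/\vartheta$ and the number of grid points in the unit ball. If $H^2>n$, then $\log^*n\lesssim\log^*\kappa$ and we use the exact file. Otherwise put $B_0=\lfloor n/H^2\rfloor$ and $k_0=n/B_0\le\min(n,2H^2)$. Divide the subjects at each grid point into groups of size $B_0$ and at most one smaller group. Apply \eqref{anova} to every group, at total cost $O(n)$. The smaller groups contain at most $n/H$ subjects and leave at most $H$ residuals, which cost $O(n)$ by Lemma \ref{tree}. Each full group forms a bundle of $2p$ copies of its mean. Properties (i)--(iii) hold, and $1+\log^*k_0\lesssim\log^*\kappa$. \qed

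\subsection{Proof of Theorem 2}

We use the following result of \citet[Lemma 1]{Cohen15}. For any real matrix $V$ with $\rho$ columns and any $a>0$, there is a diagonal matrix $D$ with entries in $[0,1]$, at most $\rho/a$ of them different from one, such that the orthogonal projection onto the column space of $DV$ has all diagonal entries at most $a$.

\begin{lemma}\label{local}
Consider a family of subsets of a finite index set, and call two indices, possibly equal, neighbors if some member of the family contains both. Suppose that each index belongs to at most $t$ members and has at most $\Delta$ neighbors. Let $E=L+X$, with $L,X$ symmetric and $L$ of rank at most $\rho$, and suppose that $E$ vanishes at all pairs that are not neighbors. After deleting at most $2\rho\Delta$ indices, the remaining principal submatrix of $E$ has norm at most $(2^{t+1}+1)\|X\|$.
\end{lemma}

\begin{proof}
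Apply the cited result to a basis of the column space of $L$, with $a=1/(2\Delta)$. Let $\Pi$ be the resulting projection, and put $L'=DLD$ and $X'=DXD$. Since $L'=\Pi L'\Pi$, every entry of $L'$ is at most $\|L'\|/(2\Delta)$ in absolute value. Let $H$ be the indicator matrix of neighbors and let $\circ$ denote the entrywise product. Bounding row sums gives $\|H\circ L'\|\le\|L'\|/2$.

For a subfamily $\mathcal F$, let $D_{\mathcal F}$ be the coordinate projection onto the intersection of its members, with $D_\emptyset=I$. The zero pattern of $E$ and inclusion--exclusion give
\[
H\circ L'-L'=X'-H\circ X'=\sum_{\mathcal F}(-1)^{|\mathcal F|}D_{\mathcal F}X'D_{\mathcal F}.
\]
Since $\sum_{\mathcal F}\|D_{\mathcal F}f\|^2\le2^t\|f\|^2$, the right side has norm at most $2^t\|X\|$. Hence $\|L'\|\le2^{t+1}\|X\|$ and $\|DED\|\le(2^{t+1}+1)\|X\|$. Delete the indices at which $D$ differs from one.
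\end{proof}

Call a stratum or a cluster a \emph{unit}. A unit \emph{meets} a subject if it contains one of that subject's records. Its \emph{size} $|U|$ is the number of subjects it meets. In a file with $N$ rows, $\sum_U|U|\le2N$.

\begin{lemma}\label{key}
Consider an $\eps$-accurate file with $N$ rows, and let $3\le k\le\kappa$. There exist
\begin{itemize}
\item a set $\cC$ of clusters, all in strata of size greater than $n/k$,
\item vectors $u_c\in\R^p$, $c\in\cC$, that depend only on the stratum of $c$, and
\item an entrywise nonnegative matrix $B=(B_{ci})$, with $\|B\|\le1$ and $B_{ci}=0$ unless $c$ meets $i$,
\end{itemize}
such that
\[
\Phi_B(\xi,u):=\|\xi\|^2-2\langle B\xi,u\rangle+\|u\|^2\lesssim N/\log k .
\]
If every stratum has two clusters, $\cC$ can be taken to be empty.
\end{lemma}

\begin{proof}
Put $\eta=N/\log k$, so that $\eps n\le n/k\le\eta$. Absorb the factors $\{n_h/(n_h-1)\}^{1/2}$ into the $a_c$.

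\emph{Step 1: choice of a scale.} Define
\[
\phi(\ell)=\ell+\frac n\ell+\sum_U|U|\min\Big(\frac{\ell}{|U|},\frac{|U|}{\ell}\Big).
\]
Then $\int_1^n\phi(\ell)\,d\ell/\ell\le2n+4N\le6N$. Hence some $\ell\in[n/k,n]$ has $\phi(\ell)\le6\eta$. Call a unit short if its size is at most $\ell$, and long otherwise. Let $S$ be the part of \eqref{M} contributed by short strata. Let $\cC$ be the set of short clusters in long strata, and put $P=\sum_{c\in\cC}a_ca_c^\top$. Then
\[
M-S-P=\sum_{c\text{ long}}a_ca_c^\top-\sum_{h\text{ long}}n_h\bar a_h\bar a_h^\top
\]
has rank at most the number $n_\ell$ of long units. If every stratum has two clusters, take $\cC=\emptyset$ and $P=0$ instead. The rank bound still holds, because each stratum then contributes rank at most one.

\emph{Step 2: removal of the low-rank part.} By \eqref{quad}, $M-Q$ is the sum of a symmetric matrix of norm $O(\eps)$ and one of rank at most two. Therefore
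\[
E:=T^\top T-S-P=L+X,\qquad \operatorname{rank}L\le n_\ell+2p+2,\qquad\|X\|\lesssim\eps,
\]
with $L$ and $X$ symmetric. Call two subjects neighbors if they coincide or meet a common short unit. Delete the subjects that meet more than $\log k$ units. There are at most $2\eta$ of them. Delete also the subjects with more than $\ell$ neighbors. Their number is at most $\ell^{-1}(n+\sum_{U\text{ short}}|U|^2)\le\phi(\ell)$.

Apply Lemma \ref{local} to the remaining records. The family contains the set of records of each subject and, for each short unit, the set of records of the subjects it meets. We may take $t=1+\log k$ and $\Delta=K\ell$. The lemma deletes at most $2K\ell(n_\ell+2p+2)\lesssim\phi(\ell)$ records, and we delete their owners. We obtain a set $Z$ of deleted subjects with $|Z|\lesssim\eta$ such that
\begin{equation}\label{iso}
\bigl|\|Tf\|^2-S(f)-P(f)\bigr|\le\delta\|f\|^2\quad\text{for all $f$ vanishing on the records of }Z,
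\end{equation}
where $\delta\lesssim2^{\log k}/k\lesssim1/\log k$. In particular, $\delta n\lesssim\eta$. If $|Z|>n/2$, then $\|\xi\|^2\lesssim n\lesssim\eta$ and the lemma holds with no clusters. Assume from now on that $|Z|\le n/2$.

\emph{Step 3: use of the null vector.} Take $g_0$ from Lemma \ref{facts}(b), and put $\mu=-\sum_{i\in Z}\xi_i/(n-|Z|)$. Let $g=0$ on the records of $Z$, and $g=g_0-\mu$ elsewhere. Then $g$ is bounded, $w^\top g=0$, and $\|g-g_0\|^2\lesssim|Z|$. Since $Q(g)=Q(g-g_0)$, \eqref{quad} gives $M(g)\lesssim\eta$. For $c\in\cC$ in stratum $h$, put $u_c^0=\bar a_h^\top g$. Dropping nonnegative terms from $M(g)$ gives
\begin{equation}\label{small}
S(g)+\sum_{c\in\cC}|a_c^\top g-u_c^0|^2\lesssim\eta .
\end{equation}

Let $y=Tg$, and define $g'(z)=y_i$ for $z\in i$. Since $T(g-g')=0$, \eqref{iso} gives $S(g-g')+P(g-g')\lesssim\delta n$. Thus \eqref{small} also holds with $g'$ in place of $g$, keeping the same $u^0$. Put $B^0_{ci}=\sum_{z\in i}a_{cz}$ for $i\notin Z$, and $B^0_{ci}=0$ for $i\in Z$. Then $a_c^\top g'=(B^0y)_c$. Applied to functions that are constant within subjects, \eqref{iso} gives
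\[
\|B^0\|\le\chi:=(1+K\delta)^{1/2},\qquad \|y\|^2-\|B^0y\|^2\le S(g')+K\delta\|y\|^2 .
\]
It follows that $\Phi_{B^0}(y,u^0)=\|y\|^2-\|B^0y\|^2+\|B^0y-u^0\|^2\lesssim\eta$. With $B=B^0/\chi$ and $u=u^0/\chi$,
\[
\Phi_B(y,u)=(1-\chi^{-2})\|y\|^2+\chi^{-2}\Phi_{B^0}(y,u^0)\lesssim\eta .
\]
Finally, $\Phi_B$ is a positive semidefinite form because $\|B\|\le1$, and $\|\xi-y\|\le\|g_0-g\|$. Hence $\Phi_B(\xi,u)\le2\Phi_B(y,u)+2\|\xi-y\|^2\lesssim\eta$.
\end{proof}

Now consider an $\eps$-accurate file with $N=\nu n$ rows, so that $\nu\ge1$. For a large constant $k_*$, define
\[
k_0=\max(\nu,k_*),\qquad k_{j+1}=\exp(\exp k_j).
\]
We claim that whenever $k_{j+1}\le\kappa$, the strata with sizes in $(n/k_{j+1},\,n/k_j]$ together meet more than $r/3$ subjects.

Suppose not. Apply Lemma \ref{key} with $k=k_{j+1}$, and write $\Phi=\Phi_B(\xi,u)$. At most $\nu k_j\le k_j^2$ strata have size greater than $n/k_j$. Let $\mathcal U$ consist of the directions of the nonzero $u_c$ in these strata, together with one arbitrary unit vector. Put $t=k_j^{-2/\alpha}/C_3$, where $C_3$ is a large constant. Once $k_*$ is large, $t\ge\exp(-k_j)\ge1/\log n$. By Lemma \ref{facts}(d) and the choice of $C_3$, at most $r/3$ complete subjects have $|\xi_i|-e^\top\xi_i\le t$ for some $e\in\mathcal U$.

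Thus at least $r/3$ subjects meet no stratum in the stated size range and satisfy $|\xi_i|-e^\top\xi_i>t$ for all $e\in\mathcal U$. For such a subject, $|\xi_i|>t/2$. Moreover, every nonzero $u_c$ with $B_{ci}>0$ has its direction in $\mathcal U$. Writing $d=\xi-B^\top u$ and using $B_{ci}\ge0$, we obtain
\[
\sum_cB_{ci}\bigl(|u_c||\xi_i|-u_c^\top\xi_i\bigr)\ge t\sum_cB_{ci}|u_c|\ge t(|\xi_i|-|d_i|)\ge\frac{t^2}4-|d_i|^2 .
\]
The left side is nonnegative for every other subject. Since $\|B\|\le1$, its sum over all subjects is at most $\|u\|\|\xi\|-\langle B\xi,u\rangle\le\Phi/2$, and also $\|d\|^2\le\Phi$. Therefore
\[
nk_j^{-4/\alpha}\lesssim\frac{rt^2}{12}\le\frac32\Phi\lesssim nk_j\exp(-k_j).
\]
This is false for large $k_*$, which proves the claim.

Let $J$ be the number of $j\ge0$ with $k_{j+1}\le\kappa$. The size ranges are disjoint, so $N\ge Jr/3$ and $J\lesssim\nu$. Since $\kappa<k_{J+1}$,
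\[
\log^*\kappa\le\log^*k_0+2J+2\lesssim\nu .
\]
Together with Theorem 1, this proves Theorem 2. \qed

\subsection{Proof of Theorem 3}

For the upper bound, apply Lemma \ref{tree} to the form $F$ of Appendix A.1, with $k=n$ and $\ell=N_0$. Then add the $2N_0$ rows that adjust the total weights. For the lower bound, Lemma \ref{key} with $k=\kappa$ and $\cC=\emptyset$ gives $n\lesssim\|\xi\|^2\lesssim N/\log\kappa$. \qed

\subsection{Proof of Theorem 4}

In a file with one stratum and total weights proportional to $w$, the mean cluster is proportional to $w$. After rescaling the weights, $M(f)=\sum_c(a_c^\top f)^2$ whenever $w^\top f=0$. We use this normalization throughout.

\paragraph{Lower bound.}
Consider an $\eps$-accurate file with $N=\nu n$ rows. By \eqref{quad}, $M(f)\lesssim\|f\|^2$ when $w^\top f=0$. Call a cluster dense if it contains more than $r/2$ distinct records. There are $O(\nu)$ dense clusters. Let $P=\sum_ca_ca_c^\top$, where here and for the rest of the lower bound the sum is over the other clusters.

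For such a cluster, take $f=1$ on $\supp a_c$, $f=-t$ on the records of complete subjects outside $\supp a_c$, and $f=0$ elsewhere. Choose $t$ so that $w^\top f=0$. Then $t\le1$ and $\|f\|^2\le2|\supp a_c|$, so $(a_c^\top\mathbf 1)^2\le M(f)\lesssim|\supp a_c|$. Summing over $c$ gives $P(\mathbf 1)\lesssim N$.

Let $\Pi=I-\mathbf 1w^\top/n$, a projection onto $\{w^\top f=0\}$ with bounded norm. Expanding $I=\Pi+\mathbf 1w^\top/n$ on both sides of $P$ gives $\Pi^\top P\Pi$, the term $\beta ww^\top$ with $\beta=P(\mathbf 1)/n^2$, and two rank-one cross terms. The cross terms have norm $O(\nu^{1/2})$, by the Cauchy--Schwarz inequality for $P$. Moreover:
\begin{itemize}
\item $\Pi^\top(M-P)\Pi$ has rank $O(\nu)$ and bounded norm;
\item $\Pi^\top(M-Q)\Pi$ has norm $O(\eps)$;
\item $\Pi^\top Q\Pi-T^\top T$ has bounded rank and bounded norm.
\end{itemize}
Consequently,
\begin{equation}\label{frob}
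P=T^\top T+\beta ww^\top+X,\qquad0\le\beta\lesssim\nu/n,\qquad\|X\|_F\lesssim\eps n^{1/2}+\nu^{1/2}.
\end{equation}

By Lemma \ref{facts}(a,b), a multiple $f$ of some coordinate of $g_0$ satisfies $|f(z)|\le1$, $\|Tf\|^2\gtrsim n$, $w^\top f=0$ and $Q(f)=0$. Thus $P(f)\le M(f)\le\eps^2n$. Put $b_{ci}=\sum_{z\in i}a_{cz}$ and $x_{ci}=\sum_{z\in i}a_{cz}f(z)$. Let $i_c$ maximize $b_{ci}$, and put $\sigma_c=b_{ci_c}\sum_{i\ne i_c}b_{ci}$. Since $|x_{ci}|\le b_{ci}$,
\[
\Big(\sum_ix_{ci}\Big)^2\ge x_{ci_c}^2-2\sigma_c\ge\sum_ix_{ci}^2-3\sigma_c .
\]
By \eqref{frob},
\[
\sum_{c,i}x_{ci}^2=\sum_i\sum_{z,z'\in i}P_{zz'}f(z)f(z')\ge\|Tf\|^2-Kn^{1/2}\|X\|_F .
\]
Let $\mathcal E$ be the set of pairs $(z,z')$ such that, for some $c$, we have $z\in i_c$, $z'\in\supp a_c$ and $z'\notin i_c$. Then $|\mathcal E|\le KN$, and $T^\top T$ vanishes on $\mathcal E$. Positivity of the weights gives
\[
\sum_c\sigma_c\le\sum_{(z,z')\in\mathcal E}P_{zz'}\le KN\beta+(KN)^{1/2}\|X\|_F .
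\]
Combining these bounds and dividing by $n$ gives $1\lesssim\eps\nu^{1/2}+\nu n^{-1/2}+\nu^2/n$. Hence $\nu\gtrsim\min(\eps^{-2},n^{1/2})$.

\paragraph{Upper bound.}
By \citet[Theorem 1.1]{Marcus18}, for every $n$ and every $d\ge3$ there is an average $H$ of $d$ permutation matrices of order $n$ with
\[
\delta:=\|H-\mathbf 1\mathbf 1^\top/n\|\le2d^{-1/2}.
\]
Alternatively, $H=\mathbf 1\mathbf 1^\top/n$ has $d=n$ and $\delta=0$. Put $\bar\omega_j=\sum_iH_{ij}\hat\omega_i$. Since $\sum_i\hat\omega_i=0$, we have $\|\bar\omega\|\lesssim\delta n^{1/2}$. Define $n$ clusters by
\[
a_{iz}=w_z\bigl[I(i=j)+H_{ij}\{C+(\hat\omega_i-\bar\omega_j)^\top s_z\}\bigr],\qquad z\in j,
\]
where the constant $C$ makes the expression in braces positive. There are at most $(d+1)N_0$ rows, and $\sum_ia_i=(1+C)w$.

Let $w^\top f=0$. Put $y=Tf$, $g_j=\sum_{z\in j}w_zf(z)s_z$ and $\zeta_j=\bar\omega_j^\top g_j$. Each of these arrays has norm $O(\|f\|_w)$, and
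\[
a_i^\top f-(y_i+\hat\omega_i^\top Gf)=C(Hy)_i+\hat\omega_i^\top\{(Hg)_i-Gf\}-(H\zeta)_i .
\]
The mean of $y$ is zero, the mean of $g$ is $Gf$, and $n^{-1/2}|\sum_j\zeta_j|\lesssim\delta\|f\|_w$. The right side therefore has norm $O(\delta\|f\|_w)$. Taking $d\asymp\eps^{-2}$, or taking the averaging matrix, proves the upper bound.

\paragraph{Boundedly many influence values.}
Applying \eqref{anova} to the subjects with each value of $\hat\omega_i$ leaves boundedly many residuals. Hence $N(0)\asymp n$.

For one stratum we use a transversal design. Choose a prime $q\ge n^{1/2}$ with $q\lesssim n^{1/2}$. Divide the subjects into at most $q$ groups of size $q$, with $\hat\omega_i$ constant in each, leaving a set $Z$ of $O(q)$ subjects. Label the groups by distinct $j\in\mathbb F_q$, and label the members of each group by $\mathbb F_q$. With $y=Tf$, define a cluster for each $c=(c_1,c_2)\in\mathbb F_q^2$ by
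\[
a_c^\top f=q^{-1/2}\Big(\sum_jy_{j,\,c_1+c_2j}+\frac1q\sum_{i\in Z}y_i\Big).
\]
These clusters use $O(q^3)$ rows and sum to $q^{1/2}w$. For uniformly distributed $c$, the indices $c_1+c_2j$ are uniform and pairwise independent. So, when $w^\top f=0$, $\sum_c(a_c^\top f)^2$ equals the within-group sum of squares of $y$. By \eqref{anova}, the rest of $Q$ is a sum of $O(q)$ squares $(x^\top f)^2$. Each is supplied by two clusters $tw\pm x/\sqrt2$, with $t$ large enough for positivity. The total weights remain proportional to $w$, and the file has $O(q^3+qn)=O(n^{3/2})$ rows. \qed

\end{document}
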